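\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fd}{\mathfrak{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Majorization by Tridiagonal Matrices and\\ Inverse Problems with One Spectrum}
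\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the real parts of $n$ complex numbers are majorized by a nonincreasing real vector $\y$ exactly when these numbers are the eigenvalues of a tridiagonal matrix with Hermitian part $\diag(\y)$. With its subdiagonal taken nonnegative, the matrix is unique if the majorization is strict or $\y$ has distinct components. We then prove a counterpart for $-u''+(q+iw)u$ on $(0,1)$ with Robin conditions, where $w$ is known, bounded and nonincreasing, and $q\in L^2$ is real. If $w$ is nonconstant, one spectrum determines $q$ and the two real boundary parameters. If the left boundary condition has a prescribed positive dissipation, the same holds for every such $w$, and we determine exactly which sequences are spectra. As applications, we obtain an exact formula for the entropy gap under majorization, and we show that a self-adjoint Robin problem is determined by its eigenvalues and the mean positions of its eigenfunctions.
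\end{abstract}

\section{Introduction}

Majorization compares how evenly two vectors spread the same total. Much of its usefulness in matrix analysis and information theory comes from theorems that turn this comparison into the existence of a matrix \cite{MOA}. Bruno and Vaccaro \cite{BV} showed that, for ordered nonnegative vectors, the matrix can be triangular and row-stochastic with at most $2n-1$ nonzero entries. Their result suggests two questions. Do the \emph{spectral} characterizations of majorization have equally small witnesses? And is so small a witness determined by the data?

We answer these questions for the majorization between the eigenvalues of a matrix and those of its Hermitian part. There is always a tridiagonal witness with $2n-1$ real parameters, and it is unique when the majorization is strict. The reason for uniqueness is the mechanism behind \cite{BV}: a triangular matrix moves mass in only one direction, and a monotone weight detects the motion.

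This mechanism also works for differential operators. One spectrum does not determine a self-adjoint Sturm--Liouville problem, and the classical theory supplements it with a second spectrum \cite{Borg} or with norming constants \cite{GL}. We show that, under Robin conditions, one spectrum suffices if the potential has a known imaginary part that is bounded, monotone and nonconstant. When there is also dissipation at the more absorbing endpoint, we characterize the possible spectra. Apart from asymptotics, the only condition is that each eigenvalue has imaginary part greater than the infimum of the absorption.

Section~\ref{pre} collects known results. Sections~\ref{tri} and~\ref{SL} treat matrices and differential operators, respectively, and compare our results with earlier work. Section~\ref{appl} gives two applications.

\section{Preliminaries}\label{pre}

The components of $\x,\y\in\R^n$, $n\ge2$, are always arranged in nonincreasing order. Eigenvalues are counted with algebraic multiplicity.

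\begin{definition}
We write $\x\prec\y$ if $\sum_jx_j=\sum_jy_j$ and
\begin{equation}\label{maj}
x_1+\dots+x_k\le y_1+\dots+y_k,\qquad k=1,\dots,n-1.
\end{equation}
The majorization is \emph{strict} if all these $n-1$ inequalities are strict.
\end{definition}

The next two theorems are our models.

\begin{theorem}[\cite{BV}]
For $\x,\y\in\R_+^n$, we have $\x\prec\y$ if and only if $\x=\y\bU$ for an upper triangular row-stochastic matrix $\bU$. One can choose $\bU$ with at most $2n-1$ nonzero entries.
\end{theorem}

\begin{theorem}[\cite{Fan,AH,Mirsky}]\label{fan}
Let $\x$ list the real parts of $\lambda_1,\dots,\lambda_n\in\C$. There is a matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ and Hermitian part $\diag(\y)$ if and only if $\x\prec\y$.
\end{theorem}

Both of our existence proofs use the invariance of domain theorem of Brouwer and Schauder.

\begin{theorem}[see \cite{Deimling}]\label{domain}
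Let $\Phi_0:X\to Y$ be an isomorphism of real Banach spaces, let $B\subset X$ be open, and let $\Phi:B\to Y$ be continuous and injective. If $X$ is finite-dimensional, or if $\Phi-\Phi_0$ has relatively compact range, then $\Phi$ is a homeomorphism onto an open set.
\end{theorem}

\section{Majorization by tridiagonal matrices}\label{tri}

Fix $\y$ and put $\bD=\diag(\y)$. For $a\in[0,\infty)^{n-1}$ and $b\in\R^n$, define
\[
\bA=\bA(a,b)=\begin{bmatrix}
y_1+ib_1&-a_1&&\\
a_1&y_2+ib_2&\ddots&\\
&\ddots&\ddots&-a_{n-1}\\
&&a_{n-1}&y_n+ib_n
\end{bmatrix}=\bD+\bK .
\]
The matrix $\bK$ is skew-Hermitian. We call $\bA$ \emph{unreduced} if every $a_k$ is positive.

\begin{theorem}\label{finite}
Let $\x$ list the real parts of $\lambda_1,\dots,\lambda_n\in\C$.
\begin{enumerate}
\item[(1)] Some $\bA(a,b)$ has eigenvalues $\lambda_1,\dots,\lambda_n$ if and only if $\x\prec\y$. If, in addition, the list is closed under conjugation, one can take $b=0$.
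\item[(2)] If the majorization is strict, this matrix is unique and unreduced.
\item[(3)] If $y_1>\dots>y_n$ and $\x\prec\y$, this matrix is unique, and $a_k=0$ exactly when the $k$-th inequality in \eqref{maj} is an equality.
\end{enumerate}
\end{theorem}

The case $\y=(y_1,0,\dots,0)$ is known. It goes back to the work of Wall \cite{Wall} and Schwarz \cite{Schwarz} on stable polynomials, and Arlinski\u{\i} and Tsekanovski\u{\i} \cite{AT} developed it as an inverse spectral theory. Kozhan and Tyaglov \cite{KT} treat a different perturbation, of rank two. For $\y=(y_1,0,\dots,0,y_n)$ with $y_1$ and $-y_n$ large, part (1) recovers the $T_n$ conjecture on sign patterns, proved by Garnett and Shader \cite{GS}. When the imaginary parts of the $\lambda_j$ are sent far apart, the theorem formally turns into the convexity theorem of Bloch, Flaschka and Ratiu \cite{BFR}. We know of no earlier result for general $\y$ and general spectra.

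The proof rests on three lemmas.

\begin{lemma}\label{irred}
If $\y$ is nonconstant and $\bA$ is unreduced, then $\C^n$ is the only nonzero subspace invariant under both $\bA$ and $\bD$.
\end{lemma}

\begin{proof}
Let $E$ be such a subspace and choose $m$ with $y_m>y_{m+1}$. The projection $\bP$ onto the first $m$ coordinates is a polynomial in $\bD$, so it preserves $E$. Take an eigenvector $v\in E$ of $\bA$. By the three-term recurrence, $v_m$ and $v_{m+1}$ are not both zero. For every vector $v$,
\[
(\bI-\bP)\bA\bP v=a_mv_m\,e_{m+1},\qquad \bP\bA(\bI-\bP)v=-a_mv_{m+1}\,e_m .
\]
Hence $E$ contains one of $e_m,e_{m+1}$, and then both. Repeated application of $\bA$ gives all the other coordinate vectors.
\end{proof}

The second lemma is Fan's half of Theorem~\ref{fan}, together with its equality cases.

\begin{lemma}\label{nec}
The real parts $\x$ of the eigenvalues of $\bA$ satisfy $\x\prec\y$. If $a_k=0$, the $k$-th inequality in \eqref{maj} is an equality, and the converse holds when the $y_j$ are distinct. If $\y$ is nonconstant and $\bA$ is unreduced, the majorization is strict.
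\end{lemma}

\begin{proof}
The total sums agree because $\Re\tr\bA=\tr\bD$. By Schur triangularization, $\bA$ has a $k$-dimensional invariant subspace $E$ on which its eigenvalues have real parts $x_1,\dots,x_k$. Let $\Pi$ be the orthogonal projection onto $E$. Since $0\le\Pi_{jj}\le1$ and $\sum_j\Pi_{jj}=k$,
\[
x_1+\dots+x_k=\Re\tr(\bA\Pi)=\sum_jy_j\Pi_{jj}\le y_1+\dots+y_k .
\]
Equality forces $\Pi_{jj}=1$ when $y_j>y_k$ and $\Pi_{jj}=0$ when $y_j<y_k$. Then $\Pi$ commutes with $\bD$, which Lemma~\ref{irred} excludes if $\y$ is nonconstant and $\bA$ is unreduced. If the $y_j$ are distinct, equality gives $E=\operatorname{span}(e_1,\dots,e_k)$, so $a_k=0$. Finally, if $a_k=0$, the leading $k\times k$ block supplies $k$ eigenvalues whose real parts sum to $y_1+\dots+y_k$.
\end{proof}

\begin{lemma}\label{inj}
If $\y$ is nonconstant, two unreduced matrices $\bA=\bD+\bK$ and $\bA'=\bD+\bK'$ with the same eigenvalues are equal.
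\end{lemma}

\begin{proof}
The matrix $\bW$ with columns $e_1,\bA e_1,\dots,\bA^{n-1}e_1$ is upper triangular with positive diagonal, and $\bW^{-1}\bA\bW$ is the companion matrix of the characteristic polynomial. Define $\bW'$ likewise. Then $\bT=\bW'\bW^{-1}$ is upper triangular with positive diagonal, $T_{11}=1$, and $\bT\bA=\bA'\bT$. Thus $\tr(\bT^*\bT\bA)=\tr(\bT\bT^*\bA')$. Taking real parts gives
\[
\sum_{k\le l}(y_k-y_l)\,|T_{kl}|^2=0 .
\]
Every term is nonnegative, so $\bT$ commutes with $\bD$, and therefore $\bT\bK=\bK'\bT$. Taking adjoints, we find that $\bT^*\bT$ commutes with both $\bD$ and $\bK$. By Lemma~\ref{irred} it is scalar, and its first entry is $1$. A unitary triangular matrix with positive diagonal is the identity, so $\bA=\bA'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
Necessity in (1) is Lemma~\ref{nec}. For constant $\y$, sufficiency holds with $a=0$, so assume that $\y$ is nonconstant.

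The monic polynomials of degree $n$ whose roots have real parts summing to $\sum_jy_j$ form a real affine space of dimension $2n-1$. Let $\Omega$ be the open subset where $\x\prec\y$ strictly. It is connected, being the continuous image of a convex set of root vectors in $\C^n$. By Lemmas~\ref{nec} and~\ref{inj}, the characteristic polynomial of $\bA(a,b)$ defines a continuous injection $(0,\infty)^{n-1}\times\R^n\to\Omega$. Its image is open by Theorem~\ref{domain}.

Computing $\Re\tr\bA^2$ in two ways gives
\begin{equation}\label{proper}
2\sum_ka_k^2+\sum_jb_j^2=\sum_jy_j^2-\Re\sum_j\lambda_j^2 .
\end{equation}
So if a sequence of characteristic polynomials converges in $\Omega$, a subsequence of the matrices converges. The limit is unreduced by Lemma~\ref{nec}. Hence the image is also closed in $\Omega$, and equals $\Omega$. This proves (2). Since $\overline{\bA(a,b)}=\bA(a,-b)$, uniqueness gives $b=0$ when the list is closed under conjugation.

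If $\x\prec\y$ is not strict, move all real parts toward their mean by a small common factor. This makes the majorization strict and preserves closure under conjugation. Passing to a limit by \eqref{proper} proves (1).

In (3), Lemma~\ref{nec} shows that the eigenvalues determine the splitting of $\bA$ into unreduced blocks. The real parts of the eigenvalues of a block lie between its smallest and largest $y_j$, and these intervals are disjoint. So the eigenvalues of each block are determined, and Lemma~\ref{inj} applies to every block of size at least two.
\end{proof}

For real eigenvalues we obtain the following list of equivalent conditions.

\begin{theorem}\label{equiv}
For $\x,\y\in\R^n$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\x\prec\y$;
\item[(2)] $\x$ is the spectrum of $\diag(\y)+\bK$ for a real skew-symmetric tridiagonal matrix $\bK$;
\item[(3)] there are $c_1,\dots,c_{n-1}\ge0$ such that $\prod_j(t+x_j)=Q_n(t)$, where $Q_0=1$, $Q_1=t+y_1$ and $Q_k=(t+y_k)Q_{k-1}+c_{k-1}Q_{k-2}$.
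\end{enumerate}
The $c_k$ are unique if the majorization is strict or the $y_j$ are distinct.
\end{theorem}

\begin{proof}
With $c_k=K_{k+1,k}^2$ we have $Q_n(t)=\det(t\bI+\bD+\bK)$. Apply Theorem~\ref{finite}.
\end{proof}

\begin{example}
Take $\y=(0.6,0.2,0.1,0.1)$ and $\x=(0.3,0.3,0.3,0.1)$, as in \cite{BV}. The values $c_1=0.054$, $c_2=0.016$, $c_3=0$ give $Q_4(t)=(t+0.3)^3(t+0.1)$.
\end{example}

\section{Majorization and Sturm--Liouville operators}\label{SL}

Fix a bounded nonincreasing function $w:(0,1)\to\R$ and a number $\beta\ge0$. Together they play the role of $\y$. For $p=(q,h_0,h_1)$ in $\mathcal X=L^2((0,1);\R)\times\R^2$, let $L=L(p)$ be the operator
\[
Lu=-u''+(q+iw)u,\qquad u'(0)=(h_0+i\beta)u(0),\qquad u'(1)=-h_1u(1).
\]

\begin{definition}
Put $m_n=2\beta+2\int_0^1w(t)\cos^2(n\pi t)\,dt$. A complex sequence $(\lambda_n)_{n\ge0}$ is \emph{admissible} if
\begin{enumerate}
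\item[(a)] $\Im\lambda_n>\inf w$ for every $n$;
\item[(b)] $(\Re\lambda_n-n^2\pi^2-c)_n\in\ell^2$ for some $c\in\R$;
\item[(c)] $(n(\Im\lambda_n-m_n))_n\in\ell^2$.
\end{enumerate}
\end{definition}

Condition (a) takes the place of strict majorization, while (b) and (c) are only asymptotic.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(1)] If $\beta>0$ or $w$ is nonconstant, the spectrum of $L(p)$ determines $p\in\mathcal X$.
\item[(2)] If $\beta>0$, the spectra of the operators $L(p)$, $p\in\mathcal X$, are exactly the admissible sequences, up to order.
\end{enumerate}
\end{theorem}

For $w=0$ and $\beta>0$, the real and imaginary parts of the characteristic function encode two self-adjoint spectra, and the theorem reduces to the classical two-spectra theory \cite{Borg,Marchenko}. This reduction is not available for general $w$. Uniqueness theorems for arbitrary complex potentials use more data than one spectrum; see, for example, \cite{PS}.

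We first fix notation. Subtracting a constant from $w$ shifts the spectrum, so we assume $\inf w=0$. Let $\nu=-dw$, a finite positive measure on $(0,1)$, and put $\bar w=\int w=\int s\,d\nu(s)$. Let $P_s$ be multiplication by the indicator of $(0,s)$. The sesquilinear form $\fa$ of $L$ has domain $H^1(0,1)$, and its imaginary part is the Hermitian form $\fd$ with
\begin{equation}\label{layer}
\fd(f,f)=\beta|f(0)|^2+\int_0^1w|f|^2=\beta|f(0)|^2+\int\|P_sf\|^2\,d\nu(s).
\end{equation}
Let $L_0(p)$ be the self-adjoint operator obtained by setting $w=0$ and $\beta=0$. Denote its eigenvalues by $\mu_0<\mu_1<\cdots$ and its real normalized eigenfunctions by $u_n$, with $u_n(0)>0$. Put
\[
\gamma_n=u_n(0)^2,\qquad d_n=\fd(u_n,u_n).
\]

We use the following classical facts. For (F1) see \cite[Ch.~1]{Marchenko}, and for (F2) see \cite{GL,IT} and \cite[Ch.~1]{FY}. All estimates in them are uniform on bounded subsets of $\mathcal X$.

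\begin{enumerate}
\item[(F1)] Let $\varphi(t,\lambda)$ solve $-\varphi''+(q+iw)\varphi=\lambda\varphi$ with the left boundary condition and $\varphi(0)=1$. Then
\[
\varphi(t,\lambda)=\cos\sqrt\lambda\,t+\int_0^tK(t,s)\cos\sqrt\lambda\,s\,ds,
\]
where $K$ is continuous and has square-integrable first derivatives. The eigenvalues depend continuously on $p$ and can be numbered so that $\lambda_n=n^2\pi^2+O(1)$. At an eigenvalue of multiplicity $r$, the root space is spanned by $\partial_\lambda^j\varphi$, $0\le j<r$. The root spaces span a dense subspace of $L^2$. The Green function of $L-z$ at $(0,0)$ tends to zero as $\Im z\to-\infty$ with $\Re z$ fixed.

\item[(F2)] We have $|u_n|\le C$, $|u_n'|\le C(n+1)$ and
\[
\mu_n=n^2\pi^2+c+\int_0^1q\cos2n\pi t\,dt+O(1/n),\qquad c=2h_0+2h_1+\int_0^1q .
\]
The map $p\mapsto\big(c,(\mu_n-n^2\pi^2-c)_n,((n+1)(\gamma_n-2))_n\big)$ is a homeomorphism of $\mathcal X$ onto the subset of $\R\times\ell^2\times\ell^2$ where $\mu_n<\mu_{n+1}$ and $\gamma_n>0$ for all $n$.
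\end{enumerate}

The first lemma supplies the analogue of the triangular matrix in Lemma~\ref{inj}.

\begin{lemma}\label{T}
Suppose that $L(p)$ and $L(\tilde p)$ have the same spectrum and $p\ne\tilde p$. After exchanging $p$ and $\tilde p$ if necessary, there is a bounded operator $T$ on $L^2$ with $T\varphi(\cdot,\lambda)=\tilde\varphi(\cdot,\lambda)$ and the following properties.
\begin{enumerate}
\item[(1)] $T-I$ and $T^*-I$ map $L^2$ boundedly into $H^1$. For $f,g\in H^1$, we have $(Tf)(0)=f(0)$ and $\tilde\fa(Tf,g)=\fa(f,T^*g)$.
\item[(2)] $M=\|T\|^2>1$, and $E=\ker(T^*T-M)$ is a nonzero finite-dimensional subspace of $H^1$.
\item[(3)] $\|P_sTf\|^2\le M\|P_sf\|^2$ for all $f$ and $s$, and equality implies $P_sf\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=(I+\tilde K)(I+K)^{-1}$, with the Volterra operators from (F1). The operators $K,\tilde K$ and their adjoints map $L^2$ boundedly into $H^1$. Hence so do $T-I$ and $T^*-I$, and $(Tf)(0)=f(0)$.

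The operator $T$ carries the Jordan chains of $L$ to those of $\tilde L$. By density it intertwines the resolvents, so $\tilde LT=TL$. This gives the identity in (1) for $f\in\operatorname{dom}L$, and then for $f\in H^1$ by continuity.

Suppose $\|T\|\le1$ and $\|T^{-1}\|\le1$. Then $T$ is unitary with spectrum $\{1\}$, so $T=I$. Thus $\varphi=\tilde\varphi$, which gives $q=\tilde q$ and $h_0=\tilde h_0$, and any eigenfunction gives $h_1=\tilde h_1$. We may therefore assume $\|T\|>1$. Since $T^*T-I$ is compact with range in $H^1$, (2) follows. Finally, $P_sT=P_sTP_s$ gives (3).
\end{proof}

For $f\in E$, part (3) says that $|f|^2$ and $|Tf|^2/M$, which have equal integrals, satisfy the continuous form of the inequalities \eqref{maj}.

\begin{proof}[Proof of Theorem~\ref{main}(1)]
Suppose that uniqueness fails, and take $T$, $M$, $E$ from Lemma~\ref{T}. By \eqref{layer}, the form
\[
\mathfrak e(f,g)=M\fd(f,g)-\fd(Tf,Tg)
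\]
is positive semidefinite on $H^1$. Let $g\in E$. The imaginary part of $\tilde\fa(Tg,Tg)=M\fa(g,g)$ gives $\mathfrak e(g,g)=0$. Hence $\mathfrak e(g,f)=0$ for all $f\in H^1$, and
\begin{align*}
\fa(g,T^*Tf)=\tilde\fa(Tg,Tf)&=\overline{\tilde\fa(Tf,Tg)}+2i\,\fd(Tg,Tf)\\
&=M\,\overline{\fa(f,g)}+2iM\,\fd(g,f)=M\fa(g,f).
\end{align*}
By the Fredholm alternative and Lemma~\ref{T}(1), $T^*T-M$ maps $H^1$ onto $H^1\cap E^\perp$. So $\fa(g,\cdot)$ vanishes on $H^1\cap E^\perp$, and is represented by an element of $E$. This means that $E\subset\operatorname{dom}L\subset C^1$ and $LE\subset E$.

Choose an eigenfunction $g\in E$ of $L$. Then $g(0)\neq0$, and
\[
0=\mathfrak e(g,g)=\beta(M-1)|g(0)|^2+\int\big(M\|P_sg\|^2-\|P_sTg\|^2\big)\,d\nu(s).
\]
This forces $\beta=0$, so $\nu\ne0$ by hypothesis. By Lemma~\ref{T}(3), $P_sg\in E\subset C^1$ for some $s\in(0,1)$. Hence $g(s)=g'(s)=0$, which is impossible.
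\end{proof}

For part (2) we assume $\beta>0$ and follow the plan of Section~\ref{tri}: the spectra form an open and closed subset of every segment of admissible sequences. The main task is to replace the bound \eqref{proper}. Put $\varepsilon_n=(\log n)/n$ for $n\ge2$, and note that $(\varepsilon_n)$ and $(n\varepsilon_n^2)$ are square-summable.

\begin{lemma}\label{pert}
Suppose that $|\mu_n-n^2\pi^2|\le B$ and $\gamma_n\le B$ for all $n$. Then, for all large $n$, $L$ has an eigenvalue $z_n$ with
\[
\Re z_n=\mu_n+O(\varepsilon_n),\qquad \Im z_n=d_n+O(\varepsilon_n^2).
\]
The threshold and the constants depend only on $B$, $\beta$ and $w$.
\end{lemma}

\begin{proof}
Let $Vf=(\sqrt w f,\sqrt\beta f(0))\in L^2\oplus\C$ and $\psi_m=Vu_m$. The numbers $\|\psi_m\|^2=d_m$ are bounded. On the disc $|z-\mu_n-id_n|\le1$, the operator
\[
X(z)=\sum_{m\ne n}\frac{\langle\,\cdot\,,\psi_m\rangle\psi_m}{\mu_m-z}
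\]
satisfies $\|X(z)\|=O(\varepsilon_n)$ and $\Im\langle X(z)\psi_n,\psi_n\rangle=O(n^{-2})$. Indeed, $\sum_{m\ne n}|m^2-n^2|^{-1}=O(\varepsilon_n)$ and $\sum_{m\ne n}|m^2-n^2|^{-2}=O(n^{-2})$. By Rouch\'e's theorem, for large $n$ the disc contains a solution of
\[
z=\mu_n+i\big\langle(I+iX(z))^{-1}\psi_n,\psi_n\big\rangle
=\mu_n+id_n+\langle X(z)\psi_n,\psi_n\rangle+O(\varepsilon_n^2).
\]
This solution has the stated real and imaginary parts. Put $\xi=(I+iX(z))^{-1}\psi_n$ and
\[
u=u_n-i\sum_{m\ne n}\frac{\langle\xi,\psi_m\rangle}{\mu_m-z}\,u_m .
\]
The series converges in $H^1$, and $Vu=\xi$. For every $m$,
\[
\fa(u,u_m)-z\langle u,u_m\rangle=(\mu_m-z)\langle u,u_m\rangle+i\langle\xi,\psi_m\rangle=0.
\]
Thus $Lu=zu$.
\end{proof}

The admissible sequences form a convex set. In the next two lemmas, $\Lambda(\tau)=(1-\tau)\Lambda(0)+\tau\Lambda(1)$, $0\le\tau\le1$, is a segment in it.

\begin{lemma}\label{open}
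The spectrum of every $L(p)$ is admissible. If $\Lambda(\tau_0)$ is the spectrum of $L(p_0)$, then, for $\tau$ near $\tau_0$, $\Lambda(\tau)$ is the spectrum of $L(p(\tau))$ with $p(\tau)$ continuous.
\end{lemma}

\begin{proof}
Condition (a) follows from $\Im\lambda_n\,\|\varphi\|^2=\fd(\varphi,\varphi)\ge\beta$, where $\varphi=\varphi(\cdot,\lambda_n)$.

Let $p$ range over a bounded set. Put $\kappa=n\pi$ and $S_n(t)=\int_0^tq(s)\sin2\kappa s\,ds$. We have $\sqrt{\mu_n}=\kappa+O(1/n)$, so one iteration of the Volterra equation for $u_n$ gives
\begin{equation}\label{un}
\frac{u_n(t)}{u_n(0)}=\Big(1-\frac{S_n(t)}{2\kappa}\Big)\cos\kappa t+\frac{B_n(t)}{\kappa}\sin\kappa t+O(n^{-2}).
\end{equation}
Here $B_n(t)=h_0+\int_0^tq(s)\cos^2\kappa s\,ds-\kappa(\sqrt{\mu_n}-\kappa)t$. Both $S_n$ and $B_n$ are uniformly bounded and have uniformly bounded variation. Hence, for $g$ of bounded variation,
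\[
\frac1{\gamma_n}\int gu_n^2=\int g\cos^2\kappa t-\frac1{2\kappa}\int gS_n+O(n^{-2}).
\]
Use this with $g=1$ and $g=w$. Since $m_n=2\beta+\bar w+O(1/n)$, we get
\begin{equation}\label{dn}
d_n=m_n+\frac1{n\pi}\int_0^1q\,\omega\sin2n\pi t\,dt+O(n^{-2}),\qquad
\omega(t)=\int_t^1(2\beta+\bar w-w).
\end{equation}
Write $\alpha_n=\int q\cos2n\pi t$ and $\sigma_n=\int q\,\omega\sin2n\pi t$. By (F1), the eigenvalue $z_n$ of Lemma~\ref{pert} is $\lambda_n$ for large $n$. Thus
\begin{equation}\label{asym}
\Re\lambda_n-n^2\pi^2-c=\alpha_n+O(\varepsilon_n),\qquad
n\pi(\Im\lambda_n-m_n)=\sigma_n+O(n\varepsilon_n^2).
\end{equation}
This proves (b) and (c).

Now restrict $p$ to an open ball around $p_0$. Choose $N$ so large that, throughout the ball, each $\lambda_n$ with $n\ge N$ is simple and separated from the other eigenvalues. We also require that these eigenvalues are numbered at $p_0$ as in $\Lambda(\tau_0)$. Define $\Phi(p)\in\R^{2N}\times\R\times\ell^2\times\ell^2$ to consist of the coefficients of $\prod_{n<N}(z-\lambda_n)$, the number $c$, and the two left-hand sides of \eqref{asym} for $n\ge N$. By Theorem~\ref{main}(1), $\Phi$ is injective. Compare it with the linear map
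\[
\Phi_0(p)=\big((\alpha_0,\dots,\alpha_{N-1},\sigma_1,\dots,\sigma_{N-1},h_0),\ c,\ (\alpha_n)_{n\ge N},\ (\sigma_n)_{n\ge N}\big).
\]
The $\alpha_n$ and $\sigma_n$ are the Fourier coordinates of $q(t)+q(1-t)$ and $\omega(t)q(t)-\omega(1-t)q(1-t)$ on $(0,1/2)$. Monotonicity of $w$ gives $\omega(t)\ge2\beta(1-t)$, so $\omega(t)+\omega(1-t)\ge2\beta$. Therefore $\Phi_0$ is an isomorphism.

By \eqref{asym}, the coordinates of $\Phi-\Phi_0$ are continuous and dominated by a fixed square-summable sequence. Hence $\Phi-\Phi_0$ is continuous with relatively compact range, and Theorem~\ref{domain} applies. The path $\Lambda(\tau)$ is continuous in these coordinates, which proves the lemma.
\end{proof}

\begin{lemma}\label{closed}
Suppose that $\Lambda(\tau)$ is the spectrum of $L(p(\tau))$ for $0\le\tau<\tau_*$, with $p(\tau)$ continuous. Then $\{p(\tau)\}$ is relatively compact in $\mathcal X$.
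\end{lemma}

\begin{proof}
All constants below are independent of $\tau$. Along the segment, $|\lambda_n-n^2\pi^2|\le C$ and $\Im\lambda_n\ge1/C$. We show in four steps that $(\mu_n,\gamma_n)_n$ stays in a compact subset of the set described in (F2).

\smallskip
\emph{Step 1: $|\mu_n-n^2\pi^2|\le C$ and $\gamma_n\le C$.}
For $\eta=-\Im z>0$, let $R=(L-z)^{-1}$ and let $g_z$ be the Green function with source at $0$. Symmetry of the Green function gives $(Rf)(0)=\int g_zf$ and $\partial_zg_z(0)=\int g_z^2$. Comparing the forms of $L$ and $L_0$ gives
\begin{equation}\label{res}
u=R\big((L_0-z)u+iwu\big)+i\beta u(0)g_z,\qquad u\in\operatorname{dom}L_0 .
\end{equation}
The operator $R$ maps $L^2$ boundedly into $H^2$, so it is of trace class. Moreover,
\[
-\Im\langle Rf,f\rangle\ge\eta\|Rf\|^2+\beta|(Rf)(0)|^2 .
\]
We sum this over an orthonormal basis and use Lidskii's formula $\tr R=\sum_n(\lambda_n-z)^{-1}$ \cite{Simon}. The result is
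\[
\eta\|R\|_{\rm HS}^2+\beta\|g_z\|^2\le\sum_n\frac{\eta+\Im\lambda_n}{|\lambda_n-z|^2}.
\]
Schur's inequality $\|R\|_{\rm HS}^2\ge\sum_n|\lambda_n-z|^{-2}$ \cite{Simon} lets us cancel the terms containing $\eta$ when we bound $g_z$. Thus
\begin{equation}\label{three}
\|R\|^2\le\sum_n\frac{1+C/\eta}{|\lambda_n-z|^2},\qquad
\|g_z\|^2\le\sum_n\frac{C}{|\lambda_n-z|^2},\qquad
|g_z(0)|\le\sum_n\frac{C}{|\lambda_n-z|}.
\end{equation}
The third bound follows by integrating $|\partial_zg_z(0)|\le\|g_z\|^2$ along the vertical half-line below $z$.

Let $\Omega_r$ be the set of points with $\Im z\le-1$ at distance at least $r$ from all the numbers $m^2\pi^2$. As $r\to\infty$, the sum $\sum_n|\lambda_n-z|^{-1}$ tends to zero uniformly on $\Omega_r$. Indeed, the two nearest terms are $O(1/r)$ and the rest sum to $O(|z|^{-1/2}\log|z|)$. So, given a small $\delta\le1/(2\beta)$, we can fix $r\ge1$ such that $\|R\|$, $\|g_z\|$ and $|g_z(0)|$ are at most $\delta$ on $\Omega_r$. We also take $r>\sup_n|\mu_n-n^2\pi^2|$ at $\tau=0$. Evaluating \eqref{res} at $0$ with $u=u_n$ gives
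\[
u_n(0)\le2\delta\,(|\mu_n-z|+\|w\|_\infty),\qquad z\in\Omega_r .
\]
The choice $z=\mu_n-ir$ bounds $\gamma_n$. If $\mu_n-i$ belonged to $\Omega_r$, then \eqref{res} would give $1\le2\delta(1+\|w\|_\infty)$, which is false for small $\delta$. By continuity in $\tau$, $\mu_n$ therefore stays in the component of $\bigcup_m(m^2\pi^2-r,m^2\pi^2+r)$ that contains $n^2\pi^2$. These components have bounded length, which proves the claim.

Lemma~\ref{pert} now applies uniformly in $\tau$, and $z_n=\lambda_n$ for large $n$. Let $c$ be the constant in (b) for $\Lambda(\tau)$. It follows that
\begin{equation}\label{compact}
(\mu_n-n^2\pi^2-c)_n\quad\text{and}\quad((n+1)(d_n-m_n))_n\quad\text{stay in a compact subset of }\ell^2 .
\end{equation}

\smallskip
\emph{Step 2: the number of indices with $\gamma_n<1$ is bounded.}
Let $\mathcal F_s$ be the space of functions $F(\lambda)=\int_0^sf(t)\cos\sqrt\lambda\,t\,dt$ with $f\in L^2(0,s)$. By (F1), applied with $w=0$ and $\beta=0$, we get the same space if the cosine is replaced by the solution $\varphi$ of any self-adjoint problem. Hence, in the basis $(u_n)$,
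\begin{equation}\label{range}
\operatorname{ran}P_s=\big\{(\sqrt{\gamma_n}\,F(\mu_n))_n:\ F\in\mathcal F_s\big\}.
\end{equation}
Write $\|F\|^2=\sum_n\gamma_n|F(\mu_n)|^2$.

Fix a large $N$ and consider the self-adjoint reference problem with data
\[
\mu_n^\circ=n^2\pi^2\quad(n<N),\qquad \mu_n^\circ=\mu_n\quad(n\ge N),\qquad\gamma_n^\circ=2 .
\]
By \eqref{compact} and (F2), its coefficients stay in a compact set. By \eqref{un}, $\|P_su_n^\circ\|^2=s+O(1/n)$ uniformly in $s$.

Let $Z=\{n\ge N:\gamma_n<1\}$, which is finite. The sum $\sum_{n\in Z}\|P_su_n\|^2$ is the trace of the compression to $\operatorname{ran}P_s$ of the coordinate projection onto $Z$. By \eqref{range}, the eigenvalues $1\ge\theta_1\ge\theta_2\ge\cdots$ of this compression are the max--min values on $\mathcal F_s$ of
\[
Q(F)=\sum_{n\in Z}\gamma_n|F(\mu_n)|^2\Big/\|F\|^2 .
\]
Define $Q^\circ$ and $\theta^\circ_k$ from the reference problem, with the same $Z$. If $F$ vanishes at $\mu_0^\circ,\dots,\mu_{N-1}^\circ$, the definition of $Z$ gives
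\[
Q(F)\le\sum_{n\in Z}|F(\mu_n)|^2\Big/\sum_{n\ge N}|F(\mu_n)|^2=Q^\circ(F).
\]
Therefore $\theta_{k+N}\le\theta_k^\circ$, and
\[
\sum_{n\in Z}\|P_su_n\|^2\le N+\sum_{n\in Z}\|P_su_n^\circ\|^2\le s|Z|+C\log(2+|Z|).
\]
Integration against $\nu$ gives $\sum_{n\in Z}d_n\le(\beta+\bar w)|Z|+C\log(2+|Z|)$. But $d_n=2\beta+\bar w+O(1/n)$ by \eqref{compact}. So $\beta|Z|\le C\log(2+|Z|)$, and $|Z|$ is bounded.

\smallskip
\emph{Step 3: for each fixed $n$, $\gamma_n$ and $\mu_{n+1}-\mu_n$ are bounded away from zero.}
Fix $s<1$, put $\epsilon=(1-s)/(N+|Z|)$, and let
\[
G(\lambda)=\prod_{m<N\text{ or }m\in Z}\big(\cos\epsilon\sqrt\lambda-\cos\epsilon\sqrt{\mu_m^\circ}\big).
\]
If $F\in\mathcal F_s$, then $GF\in\mathcal F_1$. The function $G$ is uniformly bounded on $[0,\infty)$ and vanishes at $\mu_m^\circ$ for $m<N$ and for $m\in Z$. Hence the norm of $GF$ for the reference problem is at most $C\|F\|$. Writing $GF$ as an integral against the reference solution $\varphi^\circ$, we get $|GF|\le C\|F\|$ on each bounded subset of $\C$.

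By Step 2, the functions $G$ lie in a compact family of nonzero entire functions. The maximum principle, on circles that avoid the zeros of $G$, therefore gives
\begin{equation}\label{eval}
|F(\lambda)|+|F'(\lambda)|\le C\|F\|,\qquad F\in\mathcal F_s,
\end{equation}
for $\lambda$ in any bounded set. Here $C$ depends on that set and on $s$.

Suppose that the claim fails along a sequence of values of $\tau$. If $\gamma_n\to0$, put $u=u_n$. If $\mu_{n+1}-\mu_n\to0$, put
\[
u=\frac{\sqrt{\gamma_{n+1}}\,u_n-\sqrt{\gamma_n}\,u_{n+1}}{\sqrt{\gamma_n+\gamma_{n+1}}}.
\]
In both cases $\|u\|=1$, $u(0)\to0$ and $(L_0-\mu_n)u\to0$. The inner product of $u$ with the vector in \eqref{range} has modulus $\sqrt{\gamma_n}|F(\mu_n)|$ in the first case, and at most $C|F(\mu_n)-F(\mu_{n+1})|$ in the second. By \eqref{eval}, $P_su\to0$ for every $s<1$. Since $w(t)\to0$ as $t\to1$, we get $wu\to0$.

Take $z=\mu_n-i\eta$ with $0<\eta\le1$ fixed. Because $\Im\lambda_m\ge1/C$ for all $m$, \eqref{three} gives $\|R\|\le C\eta^{-1/2}$ and $\|g_z\|\le C$. Passing to the limit in \eqref{res} yields $1\le C\sqrt\eta$, which is false for small $\eta$.

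\smallskip
\emph{Step 4: $((n+1)(\gamma_n-2))_n$ stays in a compact subset of $\ell^2$.}
We now take a new reference problem, with $\mu_n^\circ=\mu_n$ and $\gamma_n^\circ=2$ for \emph{all} $n$. By Step 3, \eqref{compact} and (F2), its coefficients stay in a compact set. Put $\Delta_n=d_n-d_n^\circ$. By \eqref{dn} and \eqref{compact}, $((n+1)\Delta_n)_n$ stays in a compact subset of $\ell^2$.

Let $\pi_{nm}(s)=\langle P_su_n^\circ,u_m^\circ\rangle$. For $m\neq n$, this is a Wronskian at $s$ divided by $\mu_n-\mu_m$. Hence, by (F2),
\begin{equation}\label{cnm}
c_{nm}:=\int\pi_{nm}(s)^2\,d\nu(s)\le\frac C{(n-m)^2},\qquad m\ne n .
\end{equation}
Set $c_{nn}=0$ and $r_n=\gamma_n/2$. By \eqref{range}, the range of $P_s$ in the basis $(u_n)$ is the image under $\diag(\sqrt{r_n})$ of its range in the basis $(u_n^\circ)$. In particular, it contains the vector $(\sqrt{r_m}\,\pi_{nm})_m$. Since $\sum_m\pi_{nm}^2=\pi_{nn}$, we obtain
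\[
\|P_su_n\|^2\ge\frac{\pi_{nn}^2}{\sum_m\pi_{nm}^2\,r_m/r_n}\ge\pi_{nn}+\sum_m\pi_{nm}^2\Big(1-\frac{r_m}{r_n}\Big).
\]
The second inequality is $a^2/b\ge2a-b$. The orthogonal complements are related by $\diag(1/\sqrt{r_n})$, so the same argument for $I-P_s$ gives
\[
\|P_su_n\|^2\le\pi_{nn}-\sum_m\pi_{nm}^2\Big(1-\frac{r_n}{r_m}\Big).
\]
We insert these bounds into $\Delta_n=2\beta(r_n-1)+\int(\|P_su_n\|^2-\pi_{nn})\,d\nu$. If $r_n\ge1$, we use the first and multiply by $r_n$. If $r_n<1$, we use the second and multiply by $-1/r_n$. With $v_n=\max(r_n,1/r_n)-1\ge0$, both cases give
\[
2\beta v_n+\sum_mc_{nm}(v_n-v_m)\le(1+v_n)|\Delta_n| .
\]
Beyond a fixed index we have $|\Delta_n|\le\beta$, and before that index $v_n\le C$ by Steps 1 and 3. So we arrive at the linear inequality
\begin{equation}\label{linear}
\beta v_n+\sum_mc_{nm}(v_n-v_m)\le C|\Delta_n|,\qquad n\ge0 .
\end{equation}

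Let $\rho_n=1$ for all $n$, or $\rho_n=\max(n-k,0)$ with $k\ge-1$. We use the standard localization identity
\[
\sum_{n,m}c_{nm}\rho_n^2v_n(v_n-v_m)=\frac12\sum_{n,m}c_{nm}\big[(\rho_nv_n-\rho_mv_m)^2-(\rho_n-\rho_m)^2v_nv_m\big].
\]
The sums converge absolutely by \eqref{cnm}, since $(nv_n)\in\ell^2$ for each $\tau$ and $\rho_n^2\le2\rho_n\rho_m+(\rho_n-\rho_m)^2$. Multiply \eqref{linear} by $\rho_n^2v_n$ and sum over $n$. The constant weight gives $\|v\|_2\le C$. The other weights give
\begin{equation}\label{tail}
\beta\|\rho v\|_2^2\le C\|\rho\Delta\|_2\|\rho v\|_2+C\|v\|_1\sum_{n>k}v_n .
\end{equation}
For $k=-1$, Carlson's inequality $\|v\|_1^2\le\pi\|v\|_2\|(n+1)v\|_2$ shows that $\|(n+1)v\|_2\le C$. Consequently $\sum_{n>k}v_n=O(k^{-1/2})$. Also $\|\rho\Delta\|_2\to0$ uniformly as $k\to\infty$. By \eqref{tail}, $\sum_{n\ge2k}n^2v_n^2\to0$ uniformly. Since $|\gamma_n-2|\le2v_n$, the claim follows.

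\smallskip
By \eqref{compact} and Steps 3 and 4, the data $(\mu_n,\gamma_n)_n$ stay in a compact subset of the image of the homeomorphism in (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(2)]
Necessity is part of Lemma~\ref{open}. Let $\Lambda(1)$ be admissible, and let $\Lambda(0)$ be the spectrum for $p=0$. Let $\tau_*$ be the supremum of those $\tau$ for which all of $\Lambda([0,\tau])$ consists of spectra. By Lemma~\ref{open} and part (1), $\tau_*>0$ and the solution $p(\tau)$ is continuous on $[0,\tau_*)$. By Lemma~\ref{closed}, $p(\tau_j)$ converges for some sequence $\tau_j\uparrow\tau_*$, and the limit has spectrum $\Lambda(\tau_*)$. Lemma~\ref{open} then forces $\tau_*=1$.
\end{proof}

\section{Applications}\label{appl}

Let $H(\x)=-\sum_jx_j\log_2x_j$ be the Shannon entropy. In \cite{BV}, the triangular witness is used to strengthen the inequality $H(\x)\ge H(\y)$ for $\x\prec\y$. The tridiagonal witness gives the gap exactly.

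\begin{theorem}
Let $\x\prec\y$ be probability vectors with positive components. Take $c_k$ from Theorem~\ref{equiv}, and put $z_k(t)=c_k/((t+y_k)(t+y_{k+1}))$. Then
\[
H(\x)-H(\y)=\int_0^\infty\log_2\Big(\sum_S\prod_{k\in S}z_k(t)\Big)dt,
\]
where $S$ runs over the subsets of $\{1,\dots,n-1\}$ with no two consecutive elements. In particular,
\[
\tfrac12\Gamma\le H(\x)-H(\y)\le\Gamma,\qquad\Gamma=\sum_{k=1}^{n-1}\int_0^\infty\log_2(1+z_k(t))\,dt .
\]
\end{theorem}

\begin{proof}
By the recurrence for $Q_n$, the sum over $S$ equals $\prod_j(t+x_j)/(t+y_j)$. A primitive of its logarithm is $\sum_j[(t+x_j)\log_2(t+x_j)-(t+y_j)\log_2(t+y_j)]$. This tends to zero at infinity because $\x$ and $\y$ have equal sums, which proves the identity. The sum over $S$ is at most $\prod_k(1+z_k)$. It is at least the same product over odd $k$, and at least the product over even $k$.
\end{proof}

Our second application concerns self-adjoint problems. By (F2), those with a given spectrum form an infinite-dimensional family. Any two of its members are separated by a strict inequality of the form \eqref{maj}.

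\begin{theorem}
Let $p\ne\tilde p$ in $\mathcal X$, and suppose that $L_0(p)$ and $L_0(\tilde p)$ have the same spectrum. After exchanging $p$ and $\tilde p$ if necessary, there is an index $n$ such that
\[
\int_0^s\tilde u_n^2<\int_0^su_n^2\qquad\text{for all }s\in(0,1).
\]
In particular, $p$ is determined by the eigenvalues $\mu_n$ together with the mean positions $\int_0^1t\,u_n(t)^2\,dt$. The same holds with the medians of the densities $u_n^2$ in place of their means.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{T} with $w=0$ and $\beta=0$. Then $Tu_n=(\gamma_n/\tilde\gamma_n)^{1/2}\tilde u_n$, so $E$ is spanned by the finitely many $u_n$ with $\gamma_n/\tilde\gamma_n=M$. For such an $n$, Lemma~\ref{T}(3) gives $\|P_s\tilde u_n\|\le\|P_su_n\|$. Equality at some $s\in(0,1)$ would put $P_su_n$ in $E\subset C^1$, forcing $u_n(s)=u_n'(s)=0$. So the inequality is strict, and the densities $u_n^2$ and $\tilde u_n^2$ have different means and different medians.
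\end{proof}

\section{Conclusions}

Strict majorization describes exactly the spectra of unreduced tridiagonal matrices with a given monotone, nonconstant diagonal Hermitian part, and each spectrum occurs once. For Sturm--Liouville operators with Robin conditions and bounded nonincreasing absorption, we proved the corresponding bijection when $\beta>0$. For $\beta=0$ and nonconstant $w$ we proved uniqueness only. In that case $\omega(t)+\omega(1-t)$ vanishes at the endpoints, and we leave the description of the spectra open. Our existence proofs are topological, so an efficient reconstruction algorithm also remains to be found.

\begin{thebibliography}{99}

\bibitem{AH} A. R. Amir-Mo\'ez, A. Horn, Singular values of a matrix, \emph{Amer. Math. Monthly} \textbf{65} (1958), 742--748.

\bibitem{AT} Yu. Arlinski\u{\i}, E. Tsekanovski\u{\i}, Non-self-adjoint Jacobi matrices with a rank-one imaginary part, \emph{J. Funct. Anal.} \textbf{241} (2006), 383--438.

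\bibitem{BFR} A. M. Bloch, H. Flaschka, T. Ratiu, A convexity theorem for isospectral manifolds of Jacobi matrices in a compact Lie algebra, \emph{Duke Math. J.} \textbf{61} (1990), 41--65.

\bibitem{Borg} G. Borg, Eine Umkehrung der Sturm--Liouvilleschen Eigenwertaufgabe, \emph{Acta Math.} \textbf{78} (1946), 1--96.

\bibitem{BV} R. Bruno, U. Vaccaro, A note on equivalent conditions for majorization, arXiv:2405.07787 (2024).

\bibitem{Deimling} K. Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.

\bibitem{Fan} K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations II, \emph{Proc. Natl. Acad. Sci. USA} \textbf{36} (1950), 31--35.

\bibitem{FY} G. Freiling, V. Yurko, \emph{Inverse Sturm--Liouville Problems and Their Applications}, Nova Science, 2001.

\bibitem{GS} C. Garnett, B. L. Shader, A proof of the $T_n$ conjecture: centralizers, Jacobians and spectrally arbitrary sign patterns, \emph{Linear Algebra Appl.} \textbf{436} (2012), 4451--4458.

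\bibitem{GL} I. M. Gelfand, B. M. Levitan, On the determination of a differential equation from its spectral function, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} \textbf{15} (1951), 309--360.

\bibitem{IT} E. L. Isaacson, E. Trubowitz, The inverse Sturm--Liouville problem I, \emph{Comm. Pure Appl. Math.} \textbf{36} (1983), 767--783.

\bibitem{KT} R. Kozhan, M. Tyaglov, A generalized Hermite--Biehler theorem and non-Hermitian perturbations of Jacobi matrices, arXiv:2302.07018.

\bibitem{Marchenko} V. A. Marchenko, \emph{Sturm--Liouville Operators and Applications}, Birkh\"auser, 1986.

\bibitem{MOA} A. W. Marshall, I. Olkin, B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{Mirsky} L. Mirsky, Matrices with prescribed characteristic roots and diagonal elements, \emph{J. London Math. Soc.} \textbf{33} (1958), 14--21.

\bibitem{PS} A. Pushnitski, F. \v{S}tampach, The Borg--Marchenko uniqueness theorem for complex potentials, arXiv:2503.03248.

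\bibitem{Schwarz} H. R. Schwarz, Ein Verfahren zur Stabilit\"atsfrage bei Matrizen-Eigenwertproblemen, \emph{Z. Angew. Math. Phys.} \textbf{7} (1956), 473--500.

\bibitem{Simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., Amer. Math. Soc., 2005.

\bibitem{Wall} H. S. Wall, Polynomials whose zeros have negative real parts, \emph{Amer. Math. Monthly} \textbf{52} (1945), 308--322.

\end{thebibliography}

\end{document}
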